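\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\ppoly}{\ensuremath{\mathrm{P/poly}}}
\newcommand{\calC}{{\cal C}}
\newcommand{\R}{{\cal R}}
\newcommand{\df}{\mathrm{def}}

\title{Nonuniform NP-Hardness of Dodgson-Type Rules\\ for Every Neutral Metric on Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A metric on preference orders defines a voting rule of Dodgson type: the winners are the
candidates who can be made Condorcet winners by changing the votes through the smallest total
distance. Winner determination is known to be $\np$-hard for the swap distance (Dodgson's rule)
and for the discrete distance (the voter replacement rule). We prove that it is $\np$-hard, under
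polynomial-time reductions with advice, for \emph{every} neutral real-valued metric. The metric may
depend arbitrarily on the number of candidates and need not be computable. Thus none of these rules
can be computed in polynomial time unless $\np\subseteq\ppoly$. Symmetry and the triangle inequality
are both essential: if either is dropped, a polynomial-time rule becomes possible. We also show,
with no complexity assumption, that no neutral real-valued metric yields Maximin or Young's rule.
This answers a question of Elkind, Faliszewski and Slinko in the case of the Condorcet consensus and
sums of such metrics.
\end{abstract}

\section{Introduction}

When an election has no Condorcet winner, it is natural to elect the candidate who comes closest
to being one. Dodgson's rule does so by counting swaps of adjacent candidates in the votes. Its best
known defect is computational. \citet{btt} proved that its winner problem is $\np$-hard, and
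\citet{hhr} proved that this problem is complete for the class $\Theta_2^p$.

Counting swaps is only one way of measuring closeness. In the distance rationalizability framework
\citep{nitzan,mn,efs15,hw}, a rule is specified by a class of consensus elections and a distance,
and the distance can be chosen freely. With no restriction on the distance, essentially every rule
can be obtained. For this reason \citet{efs15} singled out votewise distances, which measure the
change in each vote and combine the results by a norm, most commonly by adding them. One would
then like to know whether a well-chosen distance between votes can keep Dodgson's idea and remove
its computational defect.

The work closest to ours is that of \citet{efs10}. They examined the simplest choice, under which
any two distinct votes are at distance $1$, and proved that the resulting \emph{voter replacement
rule} is $\np$-hard as well. They also rationalized Maximin, which is computable in polynomial time,
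and Young's rule, but by distances that add or delete voters. They asked whether votewise distances
would suffice for these two rules. Related hardness results are known for bribery under variants of
the swap, footrule and maximum displacement distances \citep{bhr,dey}. All these proofs depend on the
form of the distance at hand. A general impracticality theorem was given by \citet{btt}, but it
concerns consistent methods of rank aggregation, and its axioms single out Kemeny's rule. We know of
no earlier hardness result that covers all distances between votes.

Our main goal is to show that the defect cannot be removed. Let $d$ be any real-valued metric on
votes that is neutral, i.e., independent of the names of the candidates, and let $\R_d$ be the rule
defined by the Condorcet consensus and the sum of $d$-distances. We prove that the winner problem of
$\R_d$ is $\np$-hard under polynomial-time many-one reductions with advice
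(Theorem~\ref{thm:main}). The advice is a string of polynomial length that depends only on $d$ and
on the size of the instance. We use it because nothing is assumed about how $d$ is specified.
Consequently, no rule $\R_d$ is computable in polynomial time unless $\np\subseteq\ppoly$, in which
case the polynomial hierarchy collapses. For the swap and discrete distances the known reductions
need no advice. The point of our theorem is that it covers all neutral metrics at once.

We prove two complementary results. First, without any complexity assumption, none of these rules
is Maximin or Young's rule (Theorem~\ref{thm:my}). Second, if either symmetry or the triangle
inequality is waived, then there is a neutral $d$ for which $\R_d$ is computable in polynomial time
(Theorem~\ref{thm:sharp}). \citet{efs10} had to work to make their distances symmetric. For sums of
distances between votes, this axiom turns out to separate tractability from hardness.

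Our reduction borrows from \citet{btt} and \citet{efs10} the use of a budget that leaves no slack and
of a benchmark candidate with a known score. We bound scores from below by prices, which are dual
solutions of a linear relaxation; for Dodgson's rule such duals were used by \citet{car}. The new
step is to prove that the metric axioms alone force the existence of a suitable gadget.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:main} gives the reduction, shows that
the gadget always exists, and derives the three theorems. Section~\ref{sec:concl} lists open
problems. The appendix recalls the complexity notions that we use.

\section{Preliminaries}\label{sec:prelim}

An \emph{election} consists of a set of $m$ candidates and a list of $n$ \emph{votes}, each a strict
total order of the candidates. Let $N(c,e)$ be the number of votes that rank $c$ above $e$. The
\emph{deficit} of $c$ against $e$ is
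\[
\df(c,e)=\lfloor n/2\rfloor+1-N(c,e).
\]
It may be negative. Candidate $c$ \emph{beats} $e$ if $\df(c,e)\le0$, and is the \emph{Condorcet
winner} if she beats everybody else. \emph{Maximin} elects the candidates $c$ that maximize
$\min_{e\ne c}N(c,e)$. \emph{Young's rule} elects the candidates who become the Condorcet winner
after the deletion of the fewest votes.

A \emph{distance on votes} $d$ specifies, for each finite set of candidates, a real-valued metric on
the orders of this set. It is \emph{neutral} if renaming the candidates in both orders does not change
their distance. The metrics for different numbers of candidates need not be related.

\begin{definition}
The \emph{score} of a candidate $c$ in an election with votes $o_1,\dots,o_n$ is the minimum of
$\sum_i d(o_i,o_i')$ over all lists $o_1',\dots,o_n'$ in which $c$ is the Condorcet winner. The rule
$\R_d$ elects the candidates with the smallest score. Its \emph{winner problem} asks whether a given
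candidate is among the winners of a given election.
\end{definition}

In the notation of \citet{efs10}, $\R_d$ is the $(\calC,\widehat d\,)$-rationalizable rule.

Fix a neutral $d$ and a number $m$. The \emph{positions} in a vote are $1,\dots,m$, and $x$ is
\emph{above} $j$ if $x<j$. Intervals of positions are written $[x,x']$. A \emph{move} is a permutation
$\pi$ of the positions. It changes a vote by sending the candidate at position $x$ to position
$\pi(x)$. By neutrality, the distance between the old vote and the new one depends only on $\pi$. We
call it the \emph{cost} $\ell(\pi)$. The identity has cost $0$, all other moves have positive cost, and
\[
\ell(\pi^{-1})=\ell(\pi),\qquad \ell(\sigma\pi)\le\ell(\sigma)+\ell(\pi).
\]
Hence
\[
\rho(x,x')=\min\{\ell(\pi):\pi(x)=x'\}
\]
is a metric on the positions. We write $\rho(x,S)=\min_{x'\in S}\rho(x,x')$.

Position $j$ \emph{passes} position $x$ under $\pi$ if $x<j$ and $\pi(x)>\pi(j)$. Let $u_j(\pi,x)$
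be $1$ if $j$ passes $x$, let it be $-1$ if $x$ passes $j$, and let it be $0$ otherwise. Then
\begin{equation}\label{eq:rise}
\sum_x u_j(\pi,x)=j-\pi(j).
\end{equation}
A \emph{price vector at $j$} assigns a number $y(x)\ge0$ to each position $x\ne j$. The \emph{gain} of
a move $\pi$ is $\sum_x y(x)u_j(\pi,x)$. The vector is \emph{stable} if no move has gain greater than
its cost. A move is \emph{tight} if it is not the identity and its gain equals its cost.

\section{Main Results}\label{sec:main}

We reduce from {\sc 3-Dimensional Matching}. An instance of \emph{order} $r$ consists of disjoint
$r$-element sets $U_1,U_2,U_3$ and a set of triples from $U_1\times U_2\times U_3$. It is a
``yes''-instance if some $r$ of the triples cover all elements. By adding isolated triples we may
assume that $r\ge20$. Fix a neutral distance $d$ and such an $r$, and set
\[
\beta=6r,\qquad D=\beta^8,\qquad M=\beta^{12},\qquad H=\beta^{16},\qquad m=100H.
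\]
Since $\beta\ge120$, we have $m\le2^\beta$. Let $B$ be the set of the last $\beta$ positions, and call
all other positions \emph{ordinary}. The \emph{buffer} of a position $j$ consists of the positions in
$[j-\beta-1,j-1]$.

The next definition lists what the reduction needs from the metric. The first two conditions let a
vote represent a triple. The third lets us add votes that adjust the deficits but are never worth
changing. The fourth lets us keep irrelevant candidates from winning.

\begin{definition}\label{def:gadget}
A \emph{gadget} consists of an ordinary position $j$, a stable price vector $y$ at $j$ with support
$P$, a tight move $\pi$, and a set of positions $X\supseteq B$, such that $|P|\le H$, $|X|\le H$, and
the conditions below hold. Here a position $x$ is called \emph{safe for} $j'$ if either $x>j'$, or
$x\le j'-H$ and $x\notin X$.
\begin{itemize}
\item[(G1)] The set $P$ is disjoint from the buffer of $j$. There is a set $A\subseteq P$ with
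$|A|\ge3\beta$ such that, under every tight move, the positions of $P$ passed by $j$ are exactly
those of $A$.
\item[(G2)] There are distinct $a_1,a_2,a_3\in A$, disjoint $(r-1)$-element sets
$P_1,P_2,P_3\subseteq P\setminus A$, and $\varepsilon\in\{0,-1\}$ such that $y(x)=y(a_i)$ and
$u_j(\pi,x)=\varepsilon$ for all $i$ and all $x\in P_i$.
\item[(G3)] Let $j'$ be ordinary. If the prices $y(x)$, $x\in P$, are transferred to distinct positions
that are safe for $j'$, more than $\beta$ of them below $j'$, then the resulting price vector at $j'$
is stable and has no tight move.
\item[(G4)] A move under which an ordinary position $j'$ passes a position safe for $j'$ costs at
least $\ell(\pi)/H$.
\end{itemize}
\end{definition}

The \emph{outline} of a gadget is the list of $j$, $P$, $\pi$, $X$ and all $a_i$ and $P_i$. It contains
no prices or costs, and its length is polynomial in $r$.

\begin{proposition}\label{prop:reduction}
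Given an instance of {\sc 3-Dimensional Matching} of order $r$ and the outline of a gadget, one can
construct in polynomial time an election with $m$ candidates, including $p$ and $q$, with the
following properties. The set of $\R_d$-winners is $\{p,q\}$ for a ``yes''-instance and $\{q\}$ for a
``no''-instance. The set of Maximin winners is $\{p,q\}$ in both cases.
\end{proposition}

\begin{proof}
Assign the given instance to $p$, and assign to $q$ an instance consisting of $r$ disjoint triples on
new elements. Each $c\in\{p,q\}$ has a set $\Omega_c$ of $|P|$ \emph{opponents}. These are the $3r$
elements of her instance and one \emph{fixed opponent} for each position of $P$ outside
$\{a_1,a_2,a_3\}\cup P_1\cup P_2\cup P_3$. The sets $\Omega_p$ and $\Omega_q$ are disjoint and do not
contain $p$. Choose $a_0\in A\setminus\{a_1,a_2,a_3\}$, and let the fixed opponent of $p$ for position
$a_0$ be $q$ herself. Add dummies to bring the number of candidates to $m$. We will arrange that, for
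$e\in\Omega_c$,
\begin{equation}\label{eq:deficits}
\df(c,e)=\begin{cases}
r\,u_j(\pi,x)&\text{if $e$ is the fixed opponent for position $x$},\\
1+(r-1)\varepsilon&\text{if $e$ is an element}.
\end{cases}
\end{equation}
Call a vote \emph{idle for $c$} if $c$ is at an ordinary position, all her opponents are at positions
safe for it, and more than $\beta$ of them are below her.

\emph{Triple votes.} For each $c\in\{p,q\}$ and each triple of her instance there is one vote. It has
$c$ at $j$, her fixed opponents at their positions, the elements of the triple at $a_1,a_2,a_3$, and the
other elements of the $i$-th set on $P_i$.

In a triple vote of $p$, candidate $q$ is at $a_0$, which is above the buffer of $j$. We put $\beta+1$
members of $\Omega_q$ in this buffer and the others at vacant positions safe for $a_0$. There is room,
as at most $2H$ positions are not safe. In a triple vote of $q$, we put $p$ at the first position
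outside $P$. By (G1) this position is above $j$, so all opponents of $p$ will be below her. The
remaining positions are filled arbitrarily. Thus the triple votes of either candidate are idle for
the other. Let $n_0$ be the total number of triple votes.

\emph{Padding votes.} We add $n_1=100H(n_0+r+1)$ further votes, so that $n=n_0+n_1$. In
$[1,12H]\setminus X$ choose, from top to bottom, a set $Z_1$, a position $i_1$, a set $Z_2$, a position
$i_2$, and a set $Z_3$. Each set has $2H$ elements, and consecutive items of this list are at least
$H$ positions apart. In a padding vote one of $p,q$ is \emph{first}, and some members of
$\Omega_p\setminus\{q\}$ and of $\Omega_q$ are \emph{raised}. The first candidate is at $i_1$ and her
raised opponents are in $Z_1$. The other is at $i_2$ and her raised opponents are in $Z_2$. The members
of $\Omega_p\setminus\{q\}$ and $\Omega_q$ who are not raised are in $Z_3$.

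Split each of $\Omega_p\setminus\{q\}$ and $\Omega_q$ into two parts of size at least $\beta+2$. Start
with $n_1/4$ votes of each of four kinds: either $p$ or $q$ is first, and either both first parts or both
second parts are raised. Then each $e\in\Omega_c$ is above $c$ in exactly $n_1/2$ padding votes, so
$\df(c,e)$ is within $n_0+r+1$ of the value in \eqref{eq:deficits}. We can change one of these deficits
by $1$, leaving the others intact, by changing in one vote whether $e$ is raised or, for $e=q$, who is
first. At most $2H(n_0+r+1)=n_1/50$ such corrections are needed, and we make them in distinct votes.
Now \eqref{eq:deficits} holds, and every padding vote is idle for both $p$ and $q$.

To place the dummies, split them into four groups of size at least $14H$. In each padding vote, fill
the vacant positions of $[1,13H]\cup B$ from a single group, using each group in $n_1/4$ votes. Fill the
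other vacant positions with the remaining dummies.

\emph{Candidates other than $p$ and $q$.} Say that $c$ \emph{dominates} $e$ if in at least $2n_1/3$
votes $e$ is at an ordinary position and $c$ is above $e$ at a position safe for it. Both $p$ and $q$
dominate all dummies. A member $e$ of $\Omega_q$ is placed in this way relative to $p$ in every padding
vote except those where $q$ is first and $e$ is raised. There are at most $n_1/4+n_1/50$ such
exceptions, so $p$ dominates all of $\Omega_q$. Likewise, $q$ dominates all of
$\Omega_p\setminus\{q\}$.

If $c$ dominates $e$, then to beat $c$ candidate $e$ must pass her in more than
\[
n/2-n_1/3-n_0\ \ge\ n_1/6-n_0\ \ge\ rH
\]
of the votes that witness this. By (G4), every candidate other than $p$ and $q$ has score greater than
$r\ell(\pi)$. Moreover, $c$ still beats the candidates she dominates after any $r$ votes are changed.

\emph{The scores of $p$ and $q$.} Let $c\in\{p,q\}$. If her instance is a ``yes''-instance, apply $\pi$ to
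the $r$ votes of a matching. For each $e\in\Omega_c$ this changes $N(c,e)$ by exactly $\df(c,e)$, so $c$
beats her opponents. She also beats the candidates she dominates. It remains to check that $q$ beats
$p$ when $c=q$. She does so initially, as $\df(p,q)=r\ge2$, and the changed votes had $p$ above $q$, so
she still does. Thus the score of $c$ is at most $r\ell(\pi)$.

For the lower bound, give the fixed opponent of $c$ for position $x$ the price $y(x)$, give the
elements of her $i$-th set the price $y(a_i)$, and give all other candidates the price $0$. In each
vote this induces a price vector at the position of $c$. In her triple votes this vector is $y$. All
other votes are idle for $c$, so by (G3) their vectors are stable and have no tight moves. Consider
moves that make $c$ the Condorcet winner, and let $\Delta(e)$ be the resulting change in $N(c,e)$. Then
\[
\text{total cost}\ \ge\ \sum_{e\in\Omega_c}\mathrm{price}(e)\Delta(e)
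\ \ge\ \sum_{e\in\Omega_c}\mathrm{price}(e)\df(c,e)
\ =\ r\sum_{x\in P}y(x)u_j(\pi,x)\ =\ r\ell(\pi).
\]

Suppose that equality holds. Then only triple votes of $c$ are changed, each by a tight move, and
$\Delta(e)=\df(c,e)$ for all $e\in\Omega_c$. Under each tight move $j$ passes $a_0$, and the deficit
against its occupant is $r$, so exactly $r$ votes are changed. The deficits against the elements of the
$i$-th set add up to $r(1+(r-1)\varepsilon)$. By (G1), the contribution of a tight move to the
corresponding sum of changes lies between $1-(r-1)$ and $1$. The required average
$1+(r-1)\varepsilon$ is an endpoint of this range. Hence each of the $r$ moves $\sigma$ has
$u_j(\sigma,x)=\varepsilon$ for all $x\in P_i$. An element $e$ that belongs to $k$ of the $r$ chosen
triples therefore has $\Delta(e)=k+(r-k)\varepsilon$, and this equals $\df(c,e)$ only for $k=1$. So the
chosen triples cover all elements.

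We conclude that $q$ has score $r\ell(\pi)$, while $p$ has this score for a ``yes''-instance and a
greater score otherwise. Finally, the largest deficit of each of $p$ and $q$ is $r$, whereas every other
candidate is dominated and has a deficit greater than $r$. So the Maximin winners are $p$ and $q$.
\end{proof}

We now show that a gadget always exists. The argument depends on whether a candidate can pass many
distant candidates at a low cost per candidate. Our unit of cost is
\[
t=\min\{\rho(j,x): j\text{ is ordinary and }x\le j-D\}>0.
\]
Let $L$ be the set of ordinary positions $x$ with $\rho(x,B)<t/2$. Two ordinary positions at
$\rho$-distance less than $t/2$ from the same member of $B$ differ by less than $D$, so
$|L|\le\beta D$. Observe that
\begin{equation}\label{eq:far}
\text{if an ordinary $j$ passes some $x\in[1,j-2D]\setminus L$ under $\sigma$, then }\ell(\sigma)\ge t/2.
\end{equation}
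Indeed, if $\sigma(j)\le j-D$ then $\ell(\sigma)\ge t$. Otherwise $\sigma(x)>x+D$. In that case
$\rho(x,\sigma(x))$ is at least $t$ if $\sigma(x)$ is ordinary, and at least $t/2$ if $\sigma(x)\in B$.

A \emph{frame} is a triple $(j,S,Q)$, where $j$ is ordinary, $S\subseteq[1,j-2D]\setminus L$ has at
most $14\beta M$ elements, and $Q$ is a set of $\beta$ positions below $j$. The \emph{yield} of a move
$\sigma$ in this frame is $\sum_{x\in S\cup Q}u_j(\sigma,x)$. Let $\lambda>0$ be the smallest ratio of
cost to yield, over all frames and all moves with positive yield.

\begin{proposition}\label{prop:bulk}
If $\lambda\le t/(6\beta)$, then there is a gadget.
\end{proposition}

\begin{proof}
Among the frames $(j,S,Q)$ and moves $\pi$ that attain $\lambda$, choose a pair for which the set $A$ of
positions of $S$ passed by $j$ is as small as possible. By \eqref{eq:far} the yield is at least
$t/(2\lambda)\ge3\beta$, so $|A|\ge3\beta$. Let $y$ equal $\lambda$ on $P=A\cup Q$ and $0$ elsewhere,
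and let $X=B\cup L$. Both $P$ and $X$ have at most $H$ elements.

Since $(j,A,Q)$ is a frame, $y$ is stable, and $\pi$ is tight. Every tight move attains $\lambda$ in this
frame, so by the minimality of $|A|$ it makes $j$ pass all of $A$. As $A\subseteq[1,j-2D]$, (G1) holds.
Of the $6r$ positions $x\in Q$, at least $3r$ have the same value of $u_j(\pi,x)\in\{0,-1\}$, which
gives (G2).

In the situation of (G3), let $S'$ be the set of priced positions above $j'$ and let $Q'$ consist of
$\beta$ of the priced positions below it. Then $|S'|<|A|$, and $(j',S',Q')$ is a frame. The gain of any
move is at most $\lambda$ times its yield in this frame. A move other than the identity whose gain is at
least its cost would thus attain $\lambda$ with fewer than $|A|$ positions of $S'$ passed, which is
impossible. Finally, $\ell(\pi)\le14\beta M\lambda\le Ht/2$, so (G4) follows from \eqref{eq:far}.
\end{proof}

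In the opposite case, cheap moves act locally apart from a few exceptional positions. For
$k\in\{D,M\}$, let $X_k=\{x:\rho(x,B)\le kt\}$. This set contains $B$.

\begin{proposition}\label{prop:local}
Suppose that $\lambda>t/(6\beta)$, and let $k\in\{D,M\}$. Then $|X_k|\le19\beta^2k$. Moreover, let $j$
be ordinary and let $\ell(\sigma)\le kt$.
\begin{itemize}
\item[(a)] If $\sigma(j)$ is ordinary, then $|\sigma(j)-j|<9\beta k$.
\item[(b)] If $x\notin X_k$ and $|x-j|\ge18\beta k$, then $j$ does not pass $x$ under $\sigma$. If in
addition $\sigma(j)$ is ordinary, then $x$ does not pass $j$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $k'$ be an integer with $D\le k'\le2M$. We claim that, under a move of cost at most $k't$, an ordinary
position $j$ passes fewer than $9\beta k'$ positions. Otherwise, discard the passed positions that lie
in $L$ or in $[j-2D+1,j-1]$. There are at most $(\beta+2)D\le2\beta k'$ of them, so we can choose a set
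$S$ of $7\beta k'$ remaining ones. In the frame $(j,S,B)$ the move has yield at least
$7\beta k'-\beta\ge6\beta k'$, contrary to $\lambda>t/(6\beta)$.

By \eqref{eq:rise}, such a move sends $j$ to a position greater than $j-9\beta k'$. As $\rho$ is
symmetric, two ordinary positions at $\rho$-distance at most $k't$ differ by less than $9\beta k'$.
Taking $k'=k$ gives (a). Taking $k'=2k$ shows that at most $18\beta k$ ordinary positions are within
$kt$ of any one member of $B$, which gives the bound on $|X_k|$.

If $x\notin X_k$, then $x$ and $\sigma(x)$ are ordinary, so they differ by less than $9\beta k$.
Together with $\sigma(j)>j-9\beta k$ and with (a), this gives (b).
\end{proof}

For an ordinary position $j$, let the \emph{window} $W_j$ consist of all positions $x$ with $x\in X_D$ or
$|x-j|<18\beta D$, except for $j$ and its buffer. We have $B\subseteq W_j$. If $\lambda>t/(6\beta)$,
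then $|W_j|\le20\beta^2D$, and every position passed by $j$ under a move of cost at most $Dt$ lies in
the window or in the buffer.

Put $s=4\beta$. A move is \emph{small at $j$} if $j$ passes at most $s$ positions under it. Call an
ordinary position $j$ \emph{simple} if stability can be tested on small moves, in the following sense:
whenever a price vector at $j$ vanishes outside $W_j$, has all prices at most $2t$, and gives no move
that is small at $j$ a gain greater than its cost, the vector is stable.

\begin{proposition}\label{prop:nonsimple}
If $\lambda>t/(6\beta)$ and some ordinary position $j$ is not simple, then there is a gadget.
\end{proposition}

\begin{proof}
Take a price vector that witnesses that $j$ is not simple. Multiply it by a factor slightly less than $1$,
and then add a sufficiently small positive number to every price in $W_j$. The new vector is still
unstable and bounded by $2t$. It is positive on $W_j$, and every small move other than the identity has
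gain strictly less than its cost. Now multiply it by the largest factor that makes it stable. This
factor is positive and less than $1$. The resulting vector has a tight move, and no tight move is small
at $j$.

Under every tight move, $j$ passes at least $3\beta$ positions of $W_j$. Otherwise the move would cost at
most $6\beta t\le Dt$, so $j$ would pass at most $(3\beta-1)+(\beta+1)=s$ positions altogether.

Choose a tight move $\pi$ for which the set $A$ of positions of $W_j$ passed by $j$ is as small as
possible. Reduce to $0$ the prices of all positions above $j$ outside $A$. No gain increases, and the
gain of $\pi$ is unchanged. A move that is tight now was tight before and has lost no gain, so under it
$j$ passes no position of $W_j\setminus A$. By the minimality of $|A|$, it makes $j$ pass all of $A$. Thus
(G1) holds.

Let $X=X_M$, so that $|X|\le H$. Since $H\ge18\beta M$, Proposition~\ref{prop:local}(b) shows that
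\begin{equation}\label{eq:safe}
\text{a move under which an ordinary position passes a position safe for it costs more than $Mt$.}
\end{equation}
To obtain (G2), choose distinct $a_1,a_2,a_3\in A$. We will choose the sets $P_i$ outside $W_j$ and the
buffer, and give their members the price $y(a_i)$. The support then has at most $H$ elements, and the
sum of all prices is at most $2t(|W_j|+3r)\le Mt$. In particular, $\ell(\pi)\le Mt$.

If $j>m/3$, choose the $P_i$ among the positions above $j$ that are safe for $j$. By \eqref{eq:safe}, a
move under which $j$ passes one of them costs more than it gains, and $\pi$ is not such a move. The
gains of the other moves do not change.

If $j\le m/3$, note that $\pi(j)$ is ordinary, because $j$ passes at least $\beta$ positions. Hence
$\pi(j)<j+H$ by Proposition~\ref{prop:local}(a). Fewer than $\pi(j)$ positions pass $j$ under $\pi$, so
at least $m-j-\pi(j)\ge m/3-H$ positions below $j$ do not. Choose the $P_i$ among these. Then no gain
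increases, and the gain of $\pi$ is unchanged.

In both cases the vector remains stable, $\pi$ remains tight, and no new move becomes tight. So (G1)
still holds, and (G2) holds with $\varepsilon=0$. Conditions (G3) and (G4) follow from \eqref{eq:safe},
since both $\ell(\pi)$ and the sum of all prices are at most $Mt$.
\end{proof}

It remains to prove that some position is not simple. The idea is as follows. If a candidate passes a
distant opponent by a small move, then the opponent falls a long way. By symmetry, one can climb back
from the place where he lands at the same cost. We will find a situation in which this place is very
cheap to reach. The triangle inequality then gives a long climb that costs little more than passing a
single opponent, and this is incompatible with simplicity.

\begin{proposition}\label{prop:structure}
If $\lambda>t/(6\beta)$, then some ordinary position is not simple.
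\end{proposition}

\begin{proof}
Suppose that all ordinary positions are simple. For a position $z$, write
$\varphi_z(x)=\rho(x,[1,z])$. Note that $|\varphi_z(x)-\varphi_z(x')|\le\rho(x,x')$. Let $j_0$ be an
ordinary position that attains the minimum in the definition of $t$. Call the positions in
$[j_0-D,j_0-D/2]$ \emph{levels}. For each level $z$ we have $\varphi_z(j_0)\le t$.

\medskip
\emph{Step 1: short climbs are cheap.} Let $z$ be a level, and let $j$ be ordinary with $j-z\ge D/3$ and
$\varphi_z(j)\le2t$. We claim that
\begin{equation}\label{eq:step}
\rho(j,j')\le\frac{4s}{D}\,\varphi_z(j)\quad\text{for some }j'\in[j-s,j-1].
\end{equation}
Give every position of $W_j$ the price $\gamma=4\varphi_z(j)/D\le2t$. By \eqref{eq:rise} and
Proposition~\ref{prop:local}(b), a cheapest move that sends $j$ into $[1,z]$ has gain at least
$\gamma(D/3-\beta-1)>\varphi_z(j)$. So this vector is unstable. As $j$ is simple, some move $\sigma$ that
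is small at $j$ has gain greater than its cost. In particular, its gain is positive and
$\ell(\sigma)<s\gamma\le Dt$.

Suppose that $\sigma(j)\in B$ and that $j$ passes $k$ positions. These positions and $j$ are $k+1$
ordinary positions sent into $B$. So at least $k+1$ members of $B$ are sent to ordinary positions, and
they pass $j$. The gain is then negative, a contradiction. Hence $\sigma(j)$ is ordinary, and all
positions that pass $j$ lie in $W_j$. Since the gain is positive, \eqref{eq:rise} gives
$0<j-\sigma(j)\le s$. Take $j'=\sigma(j)$.

\medskip
\emph{Step 2: choosing a threshold.} For $k=1,\dots,s+1$, let
\[
\alpha_k=j_0-(s+1-k)s,\qquad I_k=[\alpha_k-s,\alpha_k-1].
\]
The $I_k$ are consecutive blocks of ordinary positions, all at least $D/3$ positions below every level.
Say that $\alpha_k$ is \emph{good for} a level $z$ if every $w\in I_k$ with $\varphi_z(w)\le t$ is within
$\rho$-distance $\varphi_z(w)$ of an ordinary position that is at least $\alpha_k$.

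We claim that some $\alpha_k$ is good for $z$. Otherwise, pick a counterexample $w_k\in I_k$ for each
$k$. Starting at $w_k$, apply \eqref{eq:step} repeatedly until a position in $I_1$ is reached. The walk
cannot jump over $I_1$, and it takes at most $s^2$ steps. By induction, the total $\rho$-length of its
first $i$ steps is at most
\[
\bigl((1+4s/D)^i-1\bigr)\varphi_z(w_k)\ \le\ \varphi_z(w_k)/3,
\]
where we use $4s^3/D\le1/4$. In particular, $\varphi_z\le2t$ along the walk, so \eqref{eq:step} remains
applicable. There are $s+1$ walks and $|I_1|=s$, so two of them, from $w_k$ and $w_l$ with $k<l$, end at
the same position. Hence
\[
3\rho(w_k,w_l)\le\varphi_z(w_k)+\varphi_z(w_l)\le2\varphi_z(w_k)+\rho(w_k,w_l),
\]
and so $\rho(w_k,w_l)\le\varphi_z(w_k)$. As $w_l\ge\alpha_k$, this contradicts the choice of $w_k$.

Put
\[
K=4s(\beta+1)+s+\beta,\qquad \nu=(s+\beta)(\beta+1)+2.
\]
Since $(s+1)\nu K\le540\beta^5\le D/2$, there are $(s+1)\nu$ levels spaced $K$ apart. So one of the
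thresholds, which we call $\alpha$, is good for $\nu$ levels $z_1<\dots<z_\nu$ with
$z_{i+1}-z_i\ge K$. Let
\[
T=[\alpha,m-\beta],\qquad R_i=\min_{j\in T}\varphi_{z_i}(j).
\]
As $j_0\in T$, we have $0<R_i\le t$. Also,
\begin{equation}\label{eq:flat}
\varphi_{z_i}(w)\ge R_i/2\quad\text{for every ordinary }w\ge\alpha-s.
\end{equation}
This is clear if $w\in T$ or $\varphi_{z_i}(w)>t$. In the remaining case, goodness gives
$R_i\le2\varphi_{z_i}(w)$.

\medskip
\emph{Step 3: the numbers $R_i$ decrease geometrically.} Let $i<\nu$. Choose $j\in T$ and a move $\pi$
with $\pi(j)\le z_i$ and $\ell(\pi)=R_i$. Let $y$ be the price vector at $j$ that equals
\[
\mu=\frac{R_{i+1}}{2s(\beta+1)}
\]
on $B\cup(W_j\cap[1,z_{i+1}])$ and $0$ elsewhere. We show that $y$ is stable.

Let $\sigma$ be small at $j$ with positive gain. For each $x\le z_{i+1}$ passed by $j$ under $\sigma$, let
$x^*$ be the first ordinary position in the sequence $\sigma(x),\sigma^2(x),\dots$. It is reached within
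$\beta+1$ steps, and distinct positions $x$ give distinct positions $x^*$. If $x^*<\sigma(j)$, then
$x^*\ne\sigma(x)$, so $x^*=\sigma(b)$ for some $b\in B$, and this $b$ passes $j$. If that happened for
every $x$, the gain would not be positive. Hence $x^*\ge\sigma(j)\ge\alpha-s$ for some $x$, and
\eqref{eq:flat} gives
\[
(\beta+1)\ell(\sigma)\ \ge\ \rho(x,x^*)\ \ge\ R_{i+1}/2 .
\]
Thus $\ell(\sigma)\ge s\mu$, which is at least the gain of $\sigma$. Since $j$ is simple, $y$ is stable.

Under $\pi$, fewer than $z_i$ positions are sent above $\pi(j)$, so $j$ passes at least $K$ positions of
$[1,z_{i+1}]$. They are not in the buffer of $j$, and $\ell(\pi)\le t$, so they lie in $W_j$. The gain of
$\pi$ is therefore at least $(K-\beta)\mu=2R_{i+1}+s\mu$. By stability,
\begin{equation}\label{eq:growth}
R_i\ \ge\ 2R_{i+1}+s\mu .
\end{equation}

\medskip
\emph{Step 4: the contradiction.} By \eqref{eq:growth} and $m\le2^\beta$, a real number lies in at most
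$\beta+1$ of the $\nu-1$ real intervals $(R_{i+1},mR_i]$. The set $[\alpha-s,\alpha-1]\cup B$ has $s+\beta$
members $w$. By the choice of $\nu$, some interval contains none of the corresponding numbers
$\rho(w,T)$. For its index $i$ we have
\begin{equation}\label{eq:gap}
\text{if $w\ge\alpha-s$ and $\rho(w,T)\le mR_i$, then $\rho(w,T)\le R_{i+1}$.}
\end{equation}
Take $j$, $\pi$, $\mu$ and $y$ as in Step~3 for this $i$. The cycle of $\pi$ through $j$ enters $[1,z_i]$
and returns to $j$, so it contains a position $x$ with $x\le z_i<\pi(x)$. Then $j$ passes $x$ under $\pi$,
$x\in W_j$, and $\rho(x,j)\le(m-1)R_i$.

We claim that every move $\sigma$ that is small at $j$ and makes $j$ pass $x$ costs at least
$R_i-R_{i+1}$. We may assume that $\ell(\sigma)\le R_i$. The position $w=\sigma(x)$ satisfies
$w>\sigma(j)\ge\alpha-s$ and $\rho(w,T)\le\rho(w,x)+\rho(x,j)\le mR_i$. By \eqref{eq:gap}, some $j'\in T$
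has $\rho(j',w)\le R_{i+1}$. Hence
\[
R_i\ \le\ \rho(j',x)\ \le\ R_{i+1}+\ell(\sigma),
\]
as claimed.

Now increase the price of $x$ by $\theta=R_i-R_{i+1}-s\mu$, which is positive by \eqref{eq:growth}. All
prices remain at most $t$. A small move under which $j$ passes $x$ has gain at most
$\theta+s\mu=R_i-R_{i+1}$, and so gains no more than it costs. The gains of the other small moves are
unchanged. Since $j$ is simple, the new vector is stable. But the gain of $\pi$ is now at least
\[
\theta+2R_{i+1}+s\mu\ =\ R_i+R_{i+1}\ >\ \ell(\pi),
\]
a contradiction.
\end{proof}

By Propositions~\ref{prop:bulk}, \ref{prop:nonsimple} and~\ref{prop:structure}, a gadget exists for every
neutral distance and every $r\ge20$. We use its outline as the advice for instances of order $r$ and
apply Proposition~\ref{prop:reduction}. This proves our main result.

\begin{theorem}\label{thm:main}
For every neutral real-valued distance on votes $d$, the winner problem of $\R_d$ is $\np$-hard under
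polynomial-time many-one reductions with advice of polynomial length. In particular, it is not in
$\ppoly$, and hence not in $\mathrm P$, unless $\np\subseteq\ppoly$.
\end{theorem}

Thus, unless $\np\subseteq\ppoly$, no polynomial-time rule, such as those of Copeland, Black or Schulze,
is of the form $\R_d$ with $d$ neutral. For the two rules that \citet{efs10} asked about, no complexity
assumption is needed.

\begin{theorem}\label{thm:my}
For every neutral real-valued distance on votes $d$, there is an election on which $\R_d$ differs from
Maximin, and there is an election on which $\R_d$ differs from Young's rule.
\end{theorem}

\begin{proof}
For Maximin, apply Proposition~\ref{prop:reduction} to a ``no''-instance.

For Young's rule, take a candidate $c$ and two triples of candidates $Y$ and $Y'$. Fix an order of each
triple. For each of the three simultaneous cyclic shifts of these orders, take $k$ votes
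$Y\succ c\succ Y'$ and $k$ votes $Y'\succ c\succ Y$. Let $d_{\min}$ and $d_{\max}$ be the smallest and the
largest distance between distinct orders of these seven candidates. Moving $c$ to the top of one vote of
each of the two forms makes her the Condorcet winner, so her score is at most $2d_{\max}$. Every other
candidate is ranked below his cyclic predecessor in $4k$ of the $6k$ votes, so his score exceeds
$kd_{\min}$. For large $k$, therefore, $c$ is the only $\R_d$-winner. On the other hand, every vote ranks
one of the two triples above $c$ and the other below her, so no deletion of votes lets her beat the members
of both. A candidate who is ranked first in some vote can be made the Condorcet winner by deletion. So $c$
is not a Young winner.
\end{proof}

Our proof used both symmetry and the triangle inequality. We close by showing that neither can be
omitted. The definitions of $\R_d$ and of the cost of a move make sense without these axioms.

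\begin{theorem}\label{thm:sharp}
There is a neutral real-valued function $d$ on pairs of votes that satisfies all metric axioms except
symmetry, and for which $\R_d$ is computable in polynomial time. The same holds with the triangle
inequality in place of symmetry.
\end{theorem}

\begin{proof}
In both parts we use the following operation. To \emph{demote} a set of candidates ranked above $c$ is to
move them to the positions immediately below $c$, keeping their relative order and that of everybody
else. Then $c$ passes exactly these candidates, and nobody passes $c$.

For the first part, let $d(o,o')$ be the number of candidates $e$ for whom some candidate is below $e$ in $o$
and above $e$ in $o'$. This function is neutral and vanishes exactly when $o=o'$. A pair that is reversed
between $o$ and $o''$ is reversed in the same direction between $o$ and $o'$ or between $o'$ and $o''$, so the
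triangle inequality holds. To make $c$ the Condorcet winner, each $e\ne c$ must be passed by $c$, and hence
counted, in at least $\df(c,e)$ votes. Conversely, demoting $k$ candidates costs exactly $k$. So the score of
$c$ is $\sum_{e\ne c}\max\{0,\df(c,e)\}$. Up to the treatment of pairwise ties, this is the Dodgson Quick score
of \citet{mps}.

For the second part, define $F(\{1\})=2$, and $F(S)=\sum_{k\in S,\,k\ge2}2^k$ for every other finite set $S$ of
positive integers. Let $S_j(\pi)=\{j-x: j\text{ passes $x$ under }\pi\}$, and let the cost of a move be
\[
\ell(\pi)=\max_j\max\{F(S_j(\pi)),\,F(S_j(\pi^{-1}))\}.
\]
This defines a neutral symmetric $d$ that is positive on distinct votes and zero on equal ones.

Suppose that $1\in S$, and demote the candidates that are $k$ places above $c$ for $k\in S$. We claim that this
costs exactly $F(S)$. That is clear for $S=\{1\}$. Otherwise let $k^*=\max S\ge2$. The move and its inverse
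affect only a block of $k^*+1$ positions. Every position of the block but the last passes only positions fewer
than $k^*$ places above it, and so contributes less than $2^{k^*}\le F(S)$. The last position contributes
$F(S)$ under the move itself. Under the inverse it passes a single position, that of $c$, and contributes at
most $2^{k^*}$. This proves the claim.

Now introduce $0/1$ variables for each vote $v$ in which $c$ is not first. If $e$ is $k\ge2$ places above $c$,
the variable $\xi_{v,e}$ has cost $2^k$ and means that $c$ passes $e$. The variable $\eta_v$ has cost $0$ and
means that $c$ passes the candidate $e_v$ immediately above her. The variable $\zeta_v$ has cost $2$ and means
that she passes only $e_v$. Minimize the total cost subject to
\[
\zeta_v+\sum_e\xi_{v,e}-\eta_v\ge0\quad\text{for each $v$},\qquad
\sum_v\xi_{v,e}+\sum_{v:\,e_v=e}\eta_v\ge\df(c,e)\quad\text{for each $e\ne c$}.
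\]
Any moves that make $c$ the Condorcet winner give a feasible solution of no greater cost. Conversely, take a
feasible solution. In each vote $v$ with $\zeta_v+\sum_e\xi_{v,e}>0$, demote $e_v$ and all $e$ with
$\xi_{v,e}=1$. By the claim, this makes $c$ the Condorcet winner at no greater cost. So the optimum is the
score of $c$.

An integer program with bounded variables can be solved in polynomial time if its constraint matrix is
integral and the absolute values in each column add up to at most $2$ (\citealp{ej}; see also
\citealp[Chapter~36]{schrijver}). Our program has this property, so all scores can be computed in polynomial
time.
\end{proof}

\section{Conclusions and Future Research}\label{sec:concl}

The hardness of Dodgson's rule and of the voter replacement rule is not due to their particular distances.
Unless $\np\subseteq\ppoly$, winner determination is intractable whenever closeness to the Condorcet consensus
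is measured by a sum of neutral real-valued distances between votes. Under this assumption, an efficiently
computable rule must give up one of the metric axioms, neutrality, finiteness, summation, or the Condorcet
consensus itself.

Our result is a worst-case one, and the polynomials in the reduction are large. It also leaves two questions
about its form. Can the advice be eliminated, at least when the distance is computable in polynomial time? And
is the winner problem always hard for $\Theta_2^p$, as it is for Dodgson's rule?

We have considered only sums. Votewise distances may use other norms, and Theorem~\ref{thm:my} does not address
the question of \citet{efs10} for these norms or for other consensus classes. Our argument does not carry over
directly to the $\ell_p$ norms with $1<p<\infty$, because the $p$-th power of a metric need not satisfy the
triangle inequality. In view of Theorem~\ref{thm:sharp}, it would be interesting to know whether some such norm
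admits a tractable rule.

\appendix

\section{Computational Complexity Preliminaries}

An algorithm \emph{with advice} receives, together with its input, a string that depends only on the length of
the input and whose own length is polynomially bounded. The string need not be computable. The class $\ppoly$
consists of the decision problems that such algorithms solve in polynomial time. It contains $\mathrm P$. If
$\np\subseteq\ppoly$, then the polynomial hierarchy collapses to its second level \citep{kl}.

A \emph{many-one reduction with advice} is a polynomial-time algorithm with advice that maps instances of one
problem to instances of another and preserves the answer. Hardness under these reductions is also called
\emph{nonuniform} hardness. If the second problem is in $\ppoly$, then so is the first.

{\sc 3-Dimensional Matching} is $\np$-complete \citep{gj}. We encode an instance of order $r$ by $r^3$ bits, one
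for each possible triple. The length of an instance then determines $r$, so the outline of a gadget is a valid
advice string.

\end{document}
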